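# Active Learning of Convex Partitions on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many label queries are needed to recover a partition of a connected weighted graph into at most $k$ geodesically convex classes. For two classes, Thiessen and Gärtner (2021) gave a bound with three terms: the hull number, the logarithm of the diameter, and a local term at a cut edge. They conjectured that for $k$ classes only the last two terms grow, by a factor $O(k^2)$. We show that this fails already for $k=3$. We then prove such a bound for every $k$, with a modified local term and one new parameter that measures boundaries between convex sets. For $k=2$ our bound is never larger than theirs, and on some weighted graphs it is exponentially smaller. For $k\ge3$ it is worst-case optimal over unweighted bipartite graphs up to a constant factor. If one vertex of each class is given, the hull number and the new parameter drop out, and the remaining bound is worst-case optimal up to an additive $O(k^2)$.

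## 1 Introduction

A class of vertices is geodesically convex if it contains all shortest paths between its members. Under this assumption, a few labels can determine all others. For two convex classes, Thiessen and Gärtner [2021, Theorem 5] proved that

$$h(G)+\lceil\log d(G)\rceil+w^*(G)\tag{1}$$

queries suffice. Here $h(G)$ is the hull number, $d(G)$ is the diameter, and $w^*(G)$ counts the vertices that remain to be queried once a cut edge is known. In Section 4 of their supplement, they leave the extension to $k$ classes open and anticipate a bound of the form

$$O\big(h(G)+k^2(\log d(G)+w^*(G))\big).\tag{2}$$

Two difficulties arise with a third class. A class may miss the hull set and hide along the boundary of two others. Moreover, the complement of a class need not be convex, so one deduction behind (1) is no longer valid. We show that each difficulty alone refutes (2), and we overcome both. Our contributions are:

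1. An upper bound for every $k$ and every connected weighted graph, which strengthens (1) when $k=2$ (Theorem 4). A smaller bound holds if one vertex per class is given (Theorem 5).
2. For $K_{2,t}$-minor-free graphs with $t$ fixed, the bound $h(G)+O(k\log n)$, where $n$ is the number of vertices. On unweighted graphs it improves to $h(G)+O(k\log d(G)+k)$ (Corollary 6).
3. Matching worst-case lower bounds, on unweighted bipartite graphs with $k\ge3$ (Theorem 7) and for learners given one vertex per class (Theorem 8).

## 2 Convexity on graphs

Let $G=(V,E)$ be a connected undirected graph with positive edge weights and $n\ge3$ vertices. The *interval* $I(x,y)$ consists of the vertices on shortest $x$-$y$-paths. A set is *convex* if it contains the interval of any two of its vertices. Nonempty convex sets induce connected subgraphs. A *halfspace* is a convex set with convex complement. The graph is $S_4$ if any two disjoint convex sets are separated by a halfspace.

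We write $\sigma(S)$ for the smallest convex superset of $S$. A *hull set* is a set $H$ with $\sigma(H)=V$, and $h(G)$ is the minimum size of one. The *extension* $a/b$ is the set $\{v\mid a\in\sigma(\{b,v\})\}$. The diameter $d(G)$ is the largest number of edges on a shortest path. Let $\kappa(G)\ge1$ be the largest $t$ such that $K_{2,t}$ is a minor of $G$. Logarithms are binary, and we omit the argument $G$ when it is clear.

A labelling $\lambda:V\to\{1,\dots,k\}$ is *convex* if all classes $C_i=\lambda^{-1}(i)$ are convex. Classes may be empty. A *cut edge* joins two different classes, which are then *adjacent*.

A deterministic learner knows $G$ and $k$, adaptively queries labels, and must output $\lambda$. Its optimal worst-case number of queries over convex labellings is $\mathrm{qc}_k(G)$. We write $\mathrm{qc}^{\mathrm{seed}}_k(G)$ if the learner also receives one labelled vertex, a *seed*, from each nonempty class.

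## 3 Active learning of convex partitions

All proofs are in Appendix A.

### 3.1 Upper bounds

Fix an edge $\{a,b\}$. Say that $u$ *precedes* $v$ if $u\in\sigma(\{a,v\})\cap\sigma(\{b,v\})$. Every vertex precedes itself. We use two sets:

- $W_{ab}$ is a smallest set such that each vertex outside $(a/b)\cup(b/a)$ is preceded by one of its members.
- $W^*_{ab}$ is a smallest set such that each vertex outside $\sigma(a/b)\cup\sigma(b/a)$ is preceded by one of its members.

Let $w(G)$ and $w^*(G)$ be the maximum sizes of these sets over all edges, so $w^*\le w$. Thiessen and Gärtner use the minimal vertices outside $\sigma(a/b)\cup\sigma(b/a)$, where one must keep a representative of minimal vertices that precede each other. That set has the property required of $W^*_{ab}$, so (1) is at least as strong as their statement. Unweighted bipartite graphs have $w=0$, since every vertex is strictly closer to one end of any edge.

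It is not always necessary to query these sets in full. Define

$$\varphi(x)=\min\big\{x,\ 12\kappa\lceil\log(1+x/\kappa)\rceil\big\},\qquad s(G)=\varphi(w(G)),\qquad s^*(G)=\varphi(w^*(G)).$$

**Lemma 1.** *Let $\lambda$ be convex and let $\{a,b\}$ be an edge with known labels $\lambda(a)=i\neq j=\lambda(b)$. With $\varphi(|W_{ab}|)$ queries we can find a set $X$ with $C_i\subseteq X$ and $C_j\cap X=\emptyset$. If $C_i$ and $C_j$ are promised to be separable by a halfspace, $\varphi(|W^*_{ab}|)$ queries suffice.*

To detect hidden classes we need one more parameter. For disjoint sets $A$ and $B$, let $\partial_BA$ be the set of vertices of $A$ with a neighbour in $B$. The *boundary number* $\beta(G)$ is the least integer such that, for all disjoint convex $A$ and $B$, some $S\subseteq A$ with $|S|\le\beta(G)$ satisfies $\partial_BA\subseteq\sigma(S)$. Note that $\beta\ge1$, and that a long boundary can lie in the hull of two vertices.

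Algorithm 1 maintains the set $L$ of labels seen so far. When a query at $v$ returns a new label $i$, it adds $i$ to $L$ and sets $z_i:=v$ and $R_i:=V$. The current *candidate set* for class $i$ is always

$$K_i=\{v\in V\mid I(z_i,v)\subseteq R_i\}.$$

> **Algorithm 1: Convex partition querying**
>
> Query a minimum hull set $H$. Then repeatedly execute the first case that applies.
>
> **(A)** *Two candidate sets $K_i,K_j$ share a vertex $x$.* Choose an already queried $x$ if possible, and otherwise query it. Name the two sets so that $\lambda(x)\ne i$. By binary search on a shortest $z_i$-$x$-path, find an edge $\{a,b\}$ with $\lambda(a)=i$ and $l:=\lambda(b)\ne i$. Obtain $X$ from Lemma 1. Set $R_i:=R_i\cap X$ and $R_l:=R_l\setminus X$.
>
> **(B)** *$|L|=k$.* Return $(K_i)_{i\in L}$.
>
> **(C)** *The candidate sets do not form a convex partition of $V$.* Query a vertex in no $K_i$, or two vertices $x,y$ of some $K_i$ with $I(x,y)\not\subseteq K_i$.
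>
> **(D)** *An edge joins $K_i$ and $K_j$, where $i\ne j$ and $\{i,j\}$ is not yet confirmed.* Query smallest sets $S_i\subseteq K_i$ and $S_j\subseteq K_j$ with $\partial_{K_j}K_i\subseteq\sigma(S_i)$ and $\partial_{K_i}K_j\subseteq\sigma(S_j)$. If no new label appears, mark $\{i,j\}$ as confirmed.
>
> **(E)** *Otherwise,* return $(K_i)_{i\in L}$.

**Lemma 2.** *If $\lambda$ is convex, then $C_i\subseteq K_i$ holds throughout for every $i\in L$. Case (A) is executed at most $p$ times, where $p$ is the number of pairs of adjacent classes.*

The next lemma shows that a class missed by the hull set cannot also avoid the boundaries.

**Lemma 3.** *If $\lambda$ is convex, every execution of case (C) reveals a new label, and every confirmed pair is a pair of adjacent classes. The sets returned are exactly the nonempty classes.*

These lemmas give our main result.

**Theorem 4.** *For every connected weighted graph $G$ and every $k\ge2$,*

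$$\mathrm{qc}_k(G)\le h(G)+\binom k2\big(\lceil\log d(G)\rceil+s(G)\big)+\left(\binom k2-1\right)\big(2\beta(G)+1\big).$$

*If $k=2$ or $G$ is $S_4$, then $s(G)$ can be replaced by $s^*(G)$.*

For two classes, this reads

$$\mathrm{qc}_2(G)\le h+\lceil\log d\rceil+\min\big\{w^*,\ 12\kappa\lceil\log(1+w^*/\kappa)\rceil\big\},$$

which never exceeds (1).

The gain can be exponential. Take a path $v_0,\dots,v_m$ with unit weights and $m\ge3$, and add the edge $\{v_0,v_m\}$ with weight $m-\frac12$. For every other pair of vertices, the subpath between them is the unique shortest path. At the added edge, both extensions are single vertices and each inner vertex is preceded only by itself. Hence (1) is at least $m-1$. Since $h\le3$ and $\kappa=2$, our bound is $O(\log m)$.

With seeds, no class can hide.

**Theorem 5.** *For every connected weighted graph $G$ and every convex labelling with $p$ pairs of adjacent classes, $p(\lceil\log d(G)\rceil+s(G)+1)$ queries suffice given seeds. In particular,*

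$$\mathrm{qc}^{\mathrm{seed}}_k(G)\le\binom k2\big(\lceil\log d(G)\rceil+s(G)+1\big).$$

*If $k=2$ or $G$ is $S_4$, then $s(G)$ can be replaced by $s^*(G)$.*

Thus (2) does hold on $S_4$ graphs when seeds are given. Excluding a $K_{2,t}$ minor controls $s$, $\beta$ and $p$ at once, and makes the dependence on $k$ linear even without seeds.

**Corollary 6.** *For every connected weighted graph $G$ and every $k\ge 2$,*

$$\mathrm{qc}_k(G)\le h+O(k\kappa^2\log n).$$

*If $G$ is unweighted, then $\mathrm{qc}_k(G)\le h+O\big(k\kappa(\log d+\kappa)\big)$.*

Table 1 lists consequences for several families, with $\omega$ denoting the clique number.

**Table 1: Upper bounds for $k$ convex classes.**

| graph family | seeds | number of queries |
|---|---|---|
| weighted, $K_{2,t}$-minor-free | no | $h+O(kt^2\log n)$ |
| unweighted, $K_{2,t}$-minor-free | no | $h+O(kt(\log d+t))$ |
| unweighted, bipartite | no | $h+O(k^2(\log d+\beta))$ |
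| unweighted, bipartite | yes | $O(k^2\log d)$ |
| unweighted, triangle condition | yes | $O(k^2\log d+k^3\omega)$ |

### 3.2 Lower bounds

A small example refutes (2). Join two hubs by $m\ge2$ internally disjoint paths with three edges each. This graph has $h=2$, $d=3$, $w=w^*=0$ and treewidth $2$. Each hub together with its neighbours forms a convex class, and any single non-hub vertex can be moved to a third class. Therefore $\mathrm{qc}_3(G)\ge n-2$.

Extending this example shows that all terms in the third row of Table 1 are needed.

**Theorem 7.** *There is a constant $c>0$ such that for all integers $k\ge3$, $h_0\ge2$, $d_0\ge36$ and $\beta_0\ge8$, some unweighted bipartite graph $G$ satisfies $h(G)\le h_0$, $d(G)\le d_0$, $\beta(G)\le\beta_0$ and*

$$\mathrm{qc}_k(G)\ge c\big(h_0+k^2(\log d_0+\beta_0)\big).$$

With seeds, even the leading constant is optimal.

**Theorem 8.** *For all integers $k\ge2$ and $\ell,t\ge1$, some unweighted graph $G$ satisfies $d(G)\le12\ell$, $w(G)\le t$ and*

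$$\mathrm{qc}^{\mathrm{seed}}_k(G)\ge\binom k2(\log\ell+t-1).$$

*On this graph, Theorem 5 exceeds the optimum by less than $7\binom k2$.*

Finally, seeds alone do not rescue (2). In Theorem 5 we cannot replace $s$ by $s^*$ on all graphs.

**Proposition 9.** *For every $m\ge2$, some unweighted graph $G$ on $2m+4$ vertices has $h(G)=2$, $d(G)=3$, $w^*(G)=0$ and $\mathrm{qc}^{\mathrm{seed}}_3(G)\ge m-2$.*

## 4 Discussion

**Bounds for several classes.** Thiessen and Gärtner [2021] learn $k$ convex classes with $O(|S^*|k\log d)$ queries, where $S^*$ is a minimum cover of $V$ by shortest paths. Since $|S^*|\ge n/(d+1)$, this bound is large whenever the diameter is small.

The closest algorithm to ours is that of Bressan et al. [2021]. They assume seeds and convexity with a margin. They use $O(k^2\log n)$ same-cluster queries, plus $k^2$ times a term exponential in the density dimension. The plan of separating two classes at a time from a cut edge is theirs. Their binary searches run in shrinking induced subgraphs. Our candidate sets keep every search on a shortest path of $G$, which gives $\log d$. We need no margin, and Theorem 4 needs no seeds.

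**Other ideas we use.** The hull set, the deductions from extensions, and the $K_{2,t}$ minor formed by minimal vertices in unweighted graphs come from Thiessen and Gärtner [2021]. Charging each round to either a discovery or a certification also appears in Black and So [2026], for Voronoi cells. Embedding independent binary searches is a standard lower bound technique, used for instance by Black et al. [2026] for box partitions.

**Treewidth.** Corollary 6 of Thiessen and Gärtner [2021] is stated in terms of the treewidth $\mathrm{tw}(G)$. Its proof bounds the local term by $\kappa$ and then uses $\kappa\le2\,\mathrm{tw}$. This last inequality fails for $K_{2,t}$ with $t\ge5$, so we state our bounds in terms of $\kappa$. For $k\ge3$, the example opening Section 3.2 rules out every bound that depends only on $k$, $h$, $d$ and the treewidth.

**Related models.** Bressan et al. [2025] give an efficient active learner for two classes that are closed under induced paths. Sokolov et al. [2025] treat convex classes in the self-directed model, which counts mistakes instead of queries.

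**Limitations.** Our optimality statements concern the worst case for given parameters, and not each individual graph. We do not claim that the second argument of the minimum in $\varphi$ is optimal. Algorithm 1 computes minimum hull sets, so we bound its queries and make no claim about its running time.

## A Proof details

Three elementary observations are used repeatedly.

**Fact.** *In parts 1 and 2, let $\lambda$ be convex and let $\{a,b\}$ be an edge with $a\in C_i$, $b\in C_j$ and $i\ne j$.*

1. *The set $a/b$ avoids $C_j$, and $b/a$ avoids $C_i$. If a halfspace separates $C_i$ from $C_j$, the same holds for $\sigma(a/b)$ and $\sigma(b/a)$.*
2. *If $u$ precedes $v$ and $u\notin C_i$, then $v\notin C_i$. The same holds for $C_j$.*
3. *Let $A,B$ be disjoint nonempty connected vertex sets and let $G'=G-(A\cup B)$. Some set of at most $\kappa$ vertices of $G'$ meets every path in $G'$ from a neighbour of $A$ to a neighbour of $B$. In particular, at most $\kappa$ vertices of $G'$ have neighbours in both $A$ and $B$.*

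*Proof.*

1. If $v\in C_j$, then $\sigma(\{b,v\})\subseteq C_j$ does not contain $a$, so $v\notin a/b$. If a halfspace $Y$ contains $C_i$ and avoids $C_j$, the same argument with $V\setminus Y$ in place of $C_j$ gives $a/b\subseteq Y$. Hence $\sigma(a/b)\subseteq Y$. The claims for $b/a$ are symmetric.
2. If $v\in C_i$, then $u\in\sigma(\{a,v\})\subseteq C_i$. For $C_j$, use $b$.
3. Given $t$ vertex-disjoint paths of this kind, contracting each of them, as well as $A$ and $B$, yields a $K_{2,t}$ minor. So $t\le\kappa$, and Menger's theorem applies. ∎

### Upper bounds

**Proof of Lemma 1.** Let $W=W_{ab}$, or $W=W^*_{ab}$ under the promise. It suffices to establish, for each $u\in W$, one of the statements $u\notin C_i$ and $u\notin C_j$. Facts 1 and 2 then give such a statement for every vertex, and we take $X$ to be the set of vertices known to lie outside $C_j$. Querying all of $W$ achieves this with $|W|$ queries. It remains to prove the second bound in $\varphi$ for $W\neq\emptyset$.

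Fix spanning shortest path trees $T_a$ and $T_b$ rooted at $a$ and $b$. Let $P_a(v)$ and $P_b(v)$ be their paths from the root to $v$. We regard $a$ and $b$ as queried. Let $A$ be the union of the paths $P_a(x)$ over queried vertices $x$ with label $i$. Define $B$ in the same way from $T_b$ and label $j$. Then $A\subseteq C_i$ and $B\subseteq C_j$ are disjoint and connected.

If $P_a(u)$ contains a vertex of $B$, or a queried vertex whose label is not $i$, then $u\notin C_i$ by convexity. Symmetrically, if $P_b(u)$ contains a vertex of $A$, or a queried vertex whose label is not $j$, then $u\notin C_j$. Call $u\in W$ *open* if neither applies. No queried vertex is open.

We proceed in phases. Suppose a phase starts with $N>0$ open vertices, and put $\theta=N/(4\kappa)$. A vertex $x$ is *$a$-heavy* if $x\notin A$ and $x\in P_a(u)$ for more than $\theta$ currently open vertices $u$. Define *$b$-heavy* symmetrically. Within a phase, a vertex can lose these properties but cannot gain them. While there is an $a$-heavy or $b$-heavy vertex, we query one that has no proper descendant of the same kind in the respective tree.

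*A phase uses fewer than $12\kappa$ queries.* If an $a$-heavy query returns a label other than $i$, or a $b$-heavy query returns a label other than $j$, more than $\theta$ vertices cease to be open. This happens fewer than $4\kappa$ times.

If an $a$-heavy query $x$ returns $i$, then $P_a(x)$ joins $A$. Afterwards, neither $x$ nor any ancestor or descendant of $x$ is $a$-heavy. Such queries therefore have pairwise disjoint subtrees in $T_a$, each containing more than $\theta$ of the $N$ initially open vertices. So there are fewer than $4\kappa$ of them. The same holds for $b$-heavy queries returning $j$.

*A phase leaves at most $N/2$ open vertices.* Let $u$ be open at its end. Then $P_a(u)$ avoids $B$ and $P_b(u)$ avoids $A$. In particular, $u\notin A\cup B$. The sets $A$ and $B$ are closed under taking ancestors in $T_a$ and $T_b$, respectively. Hence

$$Q_u=(P_a(u)\setminus A)\cup(P_b(u)\setminus B)$$

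is connected, avoids $A\cup B$, and contains a neighbour of $A$ and a neighbour of $B$. By Fact 3, a set of at most $\kappa$ vertices outside $A\cup B$ meets all the $Q_u$. None of these vertices is heavy, so each lies in $Q_u$ for at most $2\theta$ open vertices $u$. At most $2\theta\kappa=N/2$ vertices are therefore open.

Let $r=\lceil\log(1+|W|/\kappa)\rceil\ge1$. After at most $r-1$ phases, at most $|W|/2^{r-1}\le2\kappa$ vertices are open, and we query them all. The total is at most $12\kappa r$. ∎

**Proof of Lemma 2.** By Lemma 1, each update preserves $C_i\subseteq R_i$. For $v\in C_i$ we have $I(z_i,v)\subseteq C_i\subseteq R_i$, so $C_i\subseteq K_i$.

Consider an execution of case (A). The classes $C_i$ and $C_l$ are adjacent through $\{a,b\}$. Just before the update, $b\in I(z_i,x)\subseteq R_i$ because $x\in K_i$, and also $b\in C_l\subseteq R_l$. After the update, $R_i$ and $R_l$ are disjoint. They stay disjoint, since these sets only shrink. So the pair $\{i,l\}$ is never used again. ∎

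**Proof of Lemma 3.** Let $Z$ be the set of vertices whose label is not currently in $L$. Outside case (A) the candidate sets are pairwise disjoint, so Lemma 2 gives

$$K_i\setminus Z=C_i\quad\text{for all }i\in L.\tag{3}$$

In case (C), a vertex in no candidate set belongs to $Z$. If instead $x,y\in K_i$ and $I(x,y)\not\subseteq K_i$, then $x$ and $y$ are not both in $C_i$, so one of them belongs to $Z$. Either way, a new label appears.

If case (D) confirms $\{i,j\}$, then $S_i\subseteq C_i$ and $S_j\subseteq C_j$ by (3). By convexity, every edge between $K_i$ and $K_j$ joins $C_i$ to $C_j$. These classes are thus adjacent. The statement about the edges remains true later, because candidate sets only shrink.

In case (B) we have $Z=\emptyset$. We show the same in case (E). There the candidate sets partition $V$, and every edge between two of them has both ends outside $Z$.

Suppose that a shortest path with both ends outside $Z$ meets $Z$. It then has a subpath with ends $x,y\notin Z$ and a nonempty interior contained in $Z$. Every edge of this subpath has an end in $Z$, so the subpath stays within one candidate set $K_i$. By (3), $x,y\in C_i$, which contradicts the convexity of $C_i$.

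Hence $V\setminus Z$ is convex. It contains the hull set $H$, so $Z=\emptyset$. In both returning cases, (3) now gives $K_i=C_i$. ∎

**Proof of Theorem 4.** The hull set costs $h$ queries. Each execution of case (A) costs at most $1+\lceil\log d\rceil+s$, as $\varphi$ is nondecreasing. By Lemma 2, there are at most $p\le\binom k2$ executions. The first costs one query less, because all candidate sets then equal $V$ and $x$ can be taken from $H$.

Each execution of case (C) or (D) costs at most $2\beta$ queries. By Lemma 3, it reveals a new label or confirms a pair. If $H$ has only one label, the algorithm returns at once. Otherwise, at most $k-2$ labels remain to be revealed. Pairs are confirmed only while $|L|\le k-1$, so at most $\min\{p,\binom{k-1}2\}$ pairs are confirmed.

The algorithm therefore terminates, and its output is correct by Lemma 3. Summing the costs and using $\binom{k-1}2+k-2=\binom k2-1$ gives the claimed bound. The same count also gives the bound

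$$h+p(\lceil\log d\rceil+s+1)+2\beta(p+k-2).\tag{4}$$

If $k=2$ or $G$ is $S_4$, any two classes are separated by a halfspace. Each use of Lemma 1 then costs at most $s^*$. ∎

**Proof of Theorem 5.** Initialise $L$ and the vertices $z_i$ from the seeds, and repeat case (A) while it applies. Lemma 2 bounds the number of executions by $p$, and their cost is as above. At the end, the candidate sets are disjoint and contain the respective classes. These classes cover $V$, so $K_i=C_i$ for all $i\in L$. ∎

**Proof of Corollary 6.** We bound the quantities in (4).

*Adjacent pairs.* Chudnovsky et al. [2011] proved that, for $t\ge2$, a simple graph on $N\ge1$ vertices without a $K_{2,t}$ minor has at most $(t+1)(N-1)/2$ edges. Contracting each nonempty class gives a minor of $G$ with at most $k$ vertices and $p$ edges. With $t=\kappa+1$, we obtain $p\le(\kappa+2)(k-1)/2$.

*Boundary number.* Let $A,B$ be disjoint nonempty convex sets and let $z\in A$. In a shortest path tree rooted at $z$, let $T$ be the subtree spanned by $z$ and $\partial_BA$. By convexity, $T$ lies in $A$. The set $S$ of its non-root leaves lies in $\partial_BA$, and $\partial_BA\subseteq\sigma(S\cup\{z\})$. Every vertex of $S$ has a neighbour in $B$ and one in the connected set $T-S$. Fact 3 gives $|S|\le\kappa$, so $\beta\le\kappa+1$.

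Since $s=O(\kappa\log n)$ and $d<n$, the weighted bound follows.

*Unweighted graphs.* It remains to show $w\le\kappa$. For an edge $\{a,b\}$, split $V$ into the sets $V_a$, $V_b$ and $V_=$ of vertices closer to $a$, closer to $b$, and equidistant. Then $V_a\subseteq a/b$ and $V_b\subseteq b/a$. Shortest paths from $V_a$ to $a$ stay in $V_a$, so $V_a$ is connected. The same holds for $V_b$.

Let $M$ consist of the vertices of $V_=$ that have no neighbour in $V_=$ closer to $a$. From any $v\in V_=$, repeatedly stepping to such a neighbour leads to a vertex of $M\cap I(a,v)\cap I(b,v)$. Thus $|W_{ab}|\le|M|$.

For $u\in M$, the next vertex on a shortest path to $a$ is at least as close to $a$ as to $b$. It is not in $V_=$, so it lies in $V_a$. Symmetrically, $u$ has a neighbour in $V_b$. Fact 3 gives $|M|\le\kappa$. ∎

**The families in Table 1.** The first two rows are Corollary 6. The bipartite rows follow from $w=0$.

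The triangle condition states that if $v$ has the same distance $r\ge2$ to both ends of an edge $\{a,b\}$, then some common neighbour of $a$ and $b$ has distance $r-1$ to $v$. Under this condition, $|W_{ab}|$ is at most the number of common neighbours of $a$ and $b$.

Now let $\{a,b\}$ be a cut edge. Two common neighbours in the same class must be adjacent, since otherwise their interval contains both $a$ and $b$. Hence $|W_{ab}|\le k(\omega-2)$. Lemma 1 is applied only to cut edges, which gives the last row.

### Lower bounds

We prove Theorem 8 first, because Theorem 7 reuses its construction.

**Proof of Theorem 8.** Let $F$ be a connected simple graph with between $2$ and $k$ vertices, called *hubs*. Orient its edges arbitrarily and replace each by a path with positions $0,\dots,6\ell$. The resulting graph $G_0$ is bipartite and has no cycle shorter than $18\ell$.

On each path, replace each of the $\ell$ vertices at positions $2\ell+1,2\ell+3,\dots,4\ell-1$ by a clique of size $t$, fully joined to its two path neighbours. Call the result $G(F,\ell,t)$. Between vertices with different images in $G_0$, distances are unchanged and shortest paths project to shortest paths.

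Give the hubs distinct labels. On every path, choose one of the $\ell$ cliques and a nonempty subset of it. This subset and all vertices at earlier positions receive the label of the first hub. The other vertices of the path receive the label of the second hub. We obtain $(\ell(2^t-1))^{|E(F)|}$ distinct labellings.

These labellings are convex. A class projects onto a tree consisting of paths with fewer than $4\ell$ edges that start at its hub. Only the far end of such a path can be a clique shared with another class. Any path in this tree has fewer than $8\ell$ edges, so it is the unique shortest path between its ends in $G_0$. All vertices projecting to its interior belong to the class. Finally, two vertices with the same image are adjacent.

Take the hubs as seeds. Within our family, each vertex has at most two possible labels. An adversary can thus keep at least half of the consistent labellings after every query. This gives

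$$\mathrm{qc}_k(G(F,\ell,t))\ge\mathrm{qc}^{\mathrm{seed}}_k(G(F,\ell,t))\ge|E(F)|(\log\ell+t-1).\tag{5}$$

Now let $F=K_k$. Every vertex is within distance $3\ell$ of a hub, so $d\le12\ell$.

To bound $w$, first take an edge $\{a,b\}$ whose ends have different images. Since $G_0$ is bipartite, each vertex with a third image is strictly closer to one end and lies in $(a/b)\cup(b/a)$. At most one of the two images was replaced by a clique, so at most $t-1$ vertices remain.

For an edge inside a clique, every vertex outside that clique is preceded by one of its two path neighbours. These two neighbours and the other $t-2$ clique vertices show $|W_{ab}|\le t$. Hence $w\le t$.

Theorem 5 gives at most $\binom k2(\lceil\log(12\ell)\rceil+t+1)<\binom k2(\log\ell+t+6)$ queries. Comparing with (5) completes the proof. ∎

**Proof of Theorem 7.** For each of $h_0$, $k^2\log d_0$ and $k^2\beta_0$, we give an admissible graph that needs a constant fraction of that many queries. One of the three graphs then proves the theorem.

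*The term $h_0$.* The star with $h_0$ leaves has $h=h_0$, $d=2$ and $\beta=1$. On a constant labelling, every leaf must be queried, since it could form a class by itself.

*A common construction.* For the other two terms, replace each edge of $K_{q,q}$ by a *gadget* of $m$ internally disjoint paths, each with $r$ edges. The result is bipartite. Hubs on opposite sides have distance $r$, and hubs on the same side have distance $2r$. The hull of two hubs on one side contains all opposite hubs, hence all hubs, hence $V$. So $h=2$, which also holds for $q=1$.

Let $A,B$ be disjoint nonempty convex sets. Each is connected and contains at most one hub per side. We claim that all edges between $A$ and $B$ lie in at most two gadgets.

If one of the sets contains no hub, all edges incident with it lie in one gadget. Otherwise, by connectivity, a gadget meeting both sets joins a hub of $A$ to a hub of $B$. There are at most two such gadgets.

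*The term $k^2\log d_0$.* Take $q=\lfloor k/2\rfloor$, $m=1$ and $r=6\ell$, where $\ell=\lfloor d_0/18\rfloor\ge2$. This is the graph $G(K_{q,q},\ell,1)$, whose diameter is at most $18\ell\le d_0$. Each gadget is a convex path, so $A$ meets it in a subpath. By the claim, $|\partial_BA|\le4$, and so $\beta\le4$. By (5), at least $q^2\log\ell=\Omega(k^2\log d_0)$ queries are needed.

*The term $k^2\beta_0$.* Take $q=\lfloor(k-1)/2\rfloor\ge1$, $m=\lfloor\beta_0/4\rfloor-1\ge1$ and $r=3$. The diameter is at most $8$. A gadget has $2m+2$ vertices, so the claim gives $\beta\le4m+4\le\beta_0$.

There is no cycle shorter than $6$, so a hub together with any subset of its neighbours is convex. The closed neighbourhoods of the hubs therefore form a convex partition into $2q\le k-1$ classes. It remains convex if any one non-hub vertex receives an unused label. A learner must thus query all $2mq^2=\Omega(k^2\beta_0)$ non-hub vertices. ∎

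**Proof of Proposition 9.** Take a clique $Q=\{q_1,\dots,q_m\}$ and a complete bipartite graph $J$ with sides $\{y_0,\dots,y_m\}$ and $\{u_1,u_2,u_3\}$. Add the edges $\{q_i,y_i\}$ for $1\le i\le m$. The diameter is $3$.

The hull of two vertices on the same side of $J$ contains $J$. The hull of $J$ and any $q_i$ is $V$, because $q_j\in I(q_i,y_j)$. Since $I(q_i,y_0)$ contains $u_1,u_2,u_3$, we get $\sigma(\{q_i,y_0\})=V$. Hence $h=2$.

We check that $\sigma(a/b)\cup\sigma(b/a)=V$ for each of the four types of edges, where $i,j\ge1$.

- For $\{q_i,q_j\}$, the set $q_i/q_j$ contains $q_i$ and $y_0$, so its hull is $V$.
- For $\{q_i,y_i\}$, the set $q_i/y_i$ contains $Q$. The set $y_i/q_i$ contains $y_i$ and $y_0$, so its hull contains $J$.
- For $\{y_i,u_r\}$, the set $y_i/u_r$ contains $q_i$ and the other two vertices $u_{r'}$, so its hull is $V$.
- For $\{y_0,u_r\}$, the set $u_r/y_0$ contains $y_1$, $y_2$ and $q_1$, so its hull is $V$.

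Thus $w^*=0$.

The set $J$ is convex, since it has diameter $2$ and no vertex of $Q$ has two neighbours in it. Every subset of $Q$ is convex as well. Give $J$ label $3$, $q_1$ label $1$ and $q_2$ label $2$, and use $q_1,q_2,y_0$ as seeds. The vertices $q_3,\dots,q_m$ can independently have label $1$ or $2$, so all of them must be queried. ∎
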